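\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\E{{\sf E}}
\def\eps{\varepsilon}

\title{Arbitrary Thresholds via Iterative Constructions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papadimitriou, Petti and Vempala proved that iterating a random choice between
two small AND/OR trees realizes any uniform threshold function. Three-leaf trees
give linear convergence. Quadratic convergence is also always possible, but it
needs larger trees for thresholds near $0$ or $1$. We give a short proof of this
theorem for the same constructions. Each convergence rate follows from a single
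inequality that holds all the way from the threshold to the boundary and can be
iterated in closed form. The analysis therefore has no phases and no coefficient
estimates. We also determine the necessary number of leaves to within an
additive $4$, and use the same inequalities to treat levels of finite width.
\end{abstract}

\section{Introduction}

\paragraph{Cortical computation.}
A model of computation in the cortex should rely on small local operations and
on very little coordination. With this in mind, \citet{PPV}, henceforth PPV,
studied circuits that grow one level at a time. Each new item applies a small,
randomly chosen AND/OR tree to random items of the level below. Their main
result is that such circuits compute every uniform threshold function, with
quadratic convergence if the trees are large enough. The constructions take only
a line to describe, which prompts the question of this paper:

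\smallskip
{\em Is there an equally simple reason why they converge?}

\paragraph{Monotone Boolean functions.}
Amplification by iteration goes back to \citet{MS}, and \citet{Valiant} used it
to obtain monotone formulae of polynomial size for majority. The standard
analysis follows the firing probability through phases: it first moves away from
an interior fixed point, and once it is close to $0$ it is roughly squared at
each step. This is the approach of Valiant, of \citet{BP} for general monotone
connectives, and of the exposition by \citet{Goldreich}.

Random mixtures of trees bring a second difficulty. A single nontrivial tree has
at most one interior fixed point \citep{MS}; see \citet{Mossel} for a recent
treatment. A mixture can have several, as the staircase functions of PPV show.
To obtain quadratic convergence for all thresholds, PPV locate the fixed points
of their trees and prove by recursion that a quotient polynomial has positive
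coefficients (their Lemmas 2.8--2.11). They also bound the coefficients of all
tree polynomials (Lemma 2.2). They then choose two cutoffs and four constants
that satisfy a two-phase criterion (Lemma 3.1). We know of no later proof.

\paragraph{Our work.}
The model, the trees and the way of mixing them are all due to PPV. We change
the analysis. Suppose that the threshold is $t$ and that one level turns a firing
probability $p<t$ into $f(p)$. We show that, for a constant $r>1$,
\[
\frac{t}{f(p)}-1\ \ge\ r\left(\frac tp-1\right)\quad\text{(linear case)},
\qquad
\frac{f(p)}{t}\ \le\ \left(\frac pt\right)^{r}\quad\text{(quadratic case)}.
\]
Passing through $L$ levels replaces $r$ by $r^L$, and this is the entire
convergence argument. The first inequality is one line of algebra. The second
needs only qualitative information about fixed points, which we get by counting
roots.

Comparisons of this kind are classical. The differential inequality of Moore and
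Shannon is a statement about odds, the ratio $\ln f(p)/\ln p$ is used in
reliability theory \citep[Section 2.5]{Grimmett}, and power maps are the local
model for a superattracting fixed point \citep[Section 9]{Milnor}. The point
here is that after dividing by $t$, one comparison covers all of $(0,t)$.

\subsection{Iterative constructions}

An AND/OR tree is a rooted binary tree with an AND or an OR at each internal
node and a separate variable at each leaf. An item {\em fires} if its value is
$1$. A {\em construction} is a probability distribution $C$ on finitely many
such trees. Level $0$ consists of $n$ input bits. To create an item on level
$\ell\ge1$, draw a tree from $C$ and attach each of its leaves to a uniformly
random item on level $\ell-1$. All choices are independent.

Let $f_T(p)$ be the probability that the tree $T$ fires when its leaves fire
independently with probability $p$, and let $f_C=\E_{T\sim C}f_T$. Except in
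Theorem \ref{thm:finite} and Section \ref{sec:finite}, the levels have
{\em infinite width}: each leaf receives an independent copy of a random item of
the previous level. If a fraction $p$ of the inputs fire, an item on level $L$
then fires with probability $p_L$, where
\[
p_0=p,\qquad p_{\ell+1}=f_C(p_\ell).
\]

\subsection{Results}

\begin{defn}
Fix a threshold $0<t<1$. An input has {\em margin} $\eps>0$ if $|p-t|\ge\eps$.
The {\em error} at level $L$ is $p_L$ if $p<t$, and $1-p_L$ if $p>t$. A
construction {\em converges linearly} to the $t$-threshold if, for all
$n,k\ge2$ and all inputs of margin $1/n$, the error is at most $2^{-k}$ from
level $O(\log n+k)$ on. It {\em converges quadratically} if this holds from
level $O(\log n+\log k)$ on.
\end{defn}

As in PPV, implied constants may depend on $t$ and on the construction. Let
$\phi=(1+\sqrt5)/2$. The building blocks, for $j\ge2$, are
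\begin{align*}
T_1&=(x_1\vee x_2)\wedge x_3, &
A_j&=(x_1\vee\dots\vee x_j)\wedge(x_{j+1}\vee\dots\vee x_{2j}),\\
T_2&=(x_1\wedge x_2)\vee x_3, &
B_j&=(x_1\wedge\dots\wedge x_j)\vee(x_{j+1}\wedge\dots\wedge x_{2j}).
\end{align*}

\begin{theorem}\label{thm:main}
Let $0<t<1$ and $s=\min\{t,1-t\}$.
\begin{enumerate}
\item[(A)] Choose $T_1$ with probability $t$ and $T_2$ otherwise. On inputs of
margin $\eps$, the error at level $L$ is at most
$\eps^{-1}\bigl(1+t(1-t)\bigr)^{-L}$. Hence the construction converges linearly.

\item[(B)] There are a constant $r>1$, an index $j\ge2$ and a distribution on
\[
\begin{cases}
A_j \text{ and } A_{j+1} & \text{if } t\le 2-\phi,\\
A_2 \text{ and } B_2 & \text{if } 2-\phi\le t\le\phi-1,\\
B_j \text{ and } B_{j+1} & \text{if } t\ge\phi-1,
\end{cases}
\]
such that on inputs of margin $\eps$, the error at level $L$ is at most
$\exp(-\eps r^L)$. Hence the construction converges quadratically.

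\item[(C)] Every construction that converges quadratically to the $t$-threshold
uses a tree with at least $2/\sqrt s$ leaves. The trees in (B) can be taken to
have at most $2/\sqrt s+4$ leaves.
\end{enumerate}
\end{theorem}

Part (A) is Theorem 1.3 of PPV. Part (B) is their Theorem 1.7 together with the
construction of their Theorem 1.5(A); at $t=2-\phi$ it is Valiant's
construction. Part (C) sharpens their Theorem 1.6, whose bound is $1/\sqrt{2s}$.
The rest of their Theorem 1.5 is recovered in Remark \ref{rem:exact}.

The same inequalities apply when level $\ell$ has a finite number $m_\ell$ of
items.

\begin{theorem}\label{thm:finite}
Take either construction of Theorem \ref{thm:main}, and let
$0<\eps,\gamma\le1/2$. There are a depth
$L=O(\ln\frac1\eps+\ln\frac1\gamma)$ and widths with
\[
m_1=\Theta\left(\frac{\ln(1/\gamma)}{\eps^2}\right),\qquad
\sum_{\ell=1}^L m_\ell=O\left(m_1+\ln^2\frac1\gamma\right),
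\]
such that on any given input of margin $\eps$, any given item on level $L$ is
correct with probability at least $1-\gamma$.
\end{theorem}

Taking $\eps=1/n$ and $\gamma=2^{-n-1}$ gives the size bound $O(n^3)$ of
\citet{HMP} and PPV, here even with three-leaf trees. Theorem 1.8 of PPV is
stated without the term $\ln^2(1/\gamma)$. This term matters only when
$\ln(1/\gamma)$ is much larger than $\eps^{-2}$, and Remark \ref{rem:term}
shows that it cannot simply be dropped.

Section \ref{sec:poly} contains the two lemmas we need. Theorem \ref{thm:main}
is proved in Section \ref{sec:conv}, and Theorem \ref{thm:finite} in Section
\ref{sec:finite}. Section \ref{sec:discuss} lists some questions.

\section{Polynomials of AND/OR trees}\label{sec:poly}

Every $f_C$ is a polynomial that fixes $0$ and $1$, is nondecreasing on $[0,1]$,
and is positive on $(0,1]$. Exchanging AND and OR in every tree gives the
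{\em complement} $\bar C$. By De Morgan's laws,
\[
f_{\bar C}(1-p)=1-f_C(p).
\]
Thus $C$, with threshold $t$ and input fraction $p$, has the same errors as
$\bar C$ with threshold $1-t$ and input fraction $1-p$. The trees $T_1,T_2$ are
complements, and so are $A_j,B_j$.

\begin{defn}
The polynomial $f=f_C$ is {\em S-shaped about $t$} if $f'(0)=f'(1)=0$ and
$f(p)-p$ has exactly one root in $(0,1)$, counted with multiplicity, namely $t$.
\end{defn}

In that case $f_{\bar C}$ is S-shaped about $1-t$. We will use Descartes' rule
of signs: the number of positive roots of a nonzero real polynomial, counted
with multiplicity, is at most the number of sign changes in its sequence of
nonzero coefficients.

\begin{lemma}\label{lem:shape}
In each case of Theorem \ref{thm:main}(B), some distribution of the stated form
has a polynomial $f$ that is S-shaped about $t$.
\end{lemma}

\begin{proof}
The polynomial $f_{B_j}(p)=2p^j-p^{2j}$ has derivative zero at $0$ and $1$.
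Hence so does $f_{A_j}$, and so does every mixture of these polynomials. Also,
$f_{B_2}(t)-t=t(1-t)(t^2+t-1)$ has the sign of $t-(\phi-1)$.

Suppose $t\ge\phi-1$. Since $f_{B_j}(t)\to0$, there is a last $j\ge2$ with
$f_{B_j}(t)\ge t$. Choose $\alpha,\beta\ge0$ with sum $1$ so that
$f=\alpha f_{B_j}+\beta f_{B_{j+1}}$ fixes $t$. Then
\[
f(p)-p=-p+2\alpha p^j+2\beta p^{j+1}-\alpha p^{2j}-\beta p^{2j+2}
\]
has two sign changes. Its roots $t$ and $1$ are therefore simple, and it has no
other positive roots. The case $t\le2-\phi$ follows by taking complements.

Suppose $2-\phi\le t\le\phi-1$. Then $f_{B_2}(t)\le t\le f_{A_2}(t)$, so some
mixture $f$ of the two fixes $t$. The polynomial $f(p)-p$ vanishes at $0$ and
$1$ with slope $-1$, so it has an odd number of roots in $(0,1)$, counted with
multiplicity. Its degree is at most $4$, so this number is one.
\end{proof}

\begin{lemma}\label{lem:power}
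If $f$ is S-shaped about $t$, then there is an $r>1$ such that
\begin{equation}\label{eq:power}
f(p)/t\le(p/t)^r\qquad\text{for all } 0\le p\le t.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $f(p)-p$ is negative just to the right of $0$, and its next root
is the simple root $t$. So $0<f(p)<p$ on $(0,t)$ and $f'(t)>1$. It follows that
\[
R(p)=\frac{\ln(t/f(p))}{\ln(t/p)}
\]
is continuous and greater than $1$ on $(0,t)$. As $p\to0$, it tends to the order
of vanishing of $f$ at $0$, which is at least $2$. As $p\to t$, it tends to
$f'(t)>1$ by l'H\^opital's rule. Thus $R$ extends continuously to $[0,t]$, and
its minimum $r$ exceeds $1$. On $(0,t)$ the inequality $R\ge r$ is
\eqref{eq:power}, and at $0$ and $t$ both sides of \eqref{eq:power} agree.
\end{proof}

\section{Convergence of iterative trees to threshold functions}\label{sec:conv}

\subsection{Linear and quadratic convergence}

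\begin{proof}[Proof of Theorem \ref{thm:main}(A)]
The complement of the construction for $t$ is the construction for $1-t$, and
the error is zero when $p=0$. So we may assume $0<p\le t-\eps$. As PPV computed,
\[
f(p)=t(2p^2-p^3)+(1-t)(p+p^2-p^3)=p-p(1-p)(t-p).
\]
Therefore, everywhere on $(0,t)$,
\begin{equation}\label{eq:linear}
f(p)\le p\bigl(1-(1-t)(t-p)\bigr)\le\frac{p}{1+(1-t)(t-p)}.
\end{equation}
With $r=1+t(1-t)$, this rearranges to $t/f(p)-1\ge r\,(t/p-1)$. The iterates
stay in $(0,t)$, so
\[
1/p_L\ \ge\ t/p_L-1\ \ge\ r^L(t/p-1)\ \ge\ r^L\eps.
\]
For $\eps=1/n$, the error is at most $2^{-k}$ once $L\ge\log_r(n2^k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(B)]
Take the distribution $C$ of Lemma \ref{lem:shape}. Let $r$ be the smaller of
the exponents that Lemma \ref{lem:power} gives for $f_C$ and $f_{\bar C}$. By
taking complements we may assume $p\le t-\eps$. Iterating \eqref{eq:power}
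gives
\[
p_L\ \le\ t\,(p/t)^{r^L}\ \le\ (1-\eps)^{r^L}\ \le\ \exp(-\eps r^L).
\]
For $\eps=1/n$, the error is at most $2^{-k}$ once $L\ge\log_r(nk)$.
\end{proof}

\begin{example}\label{ex:half}
For $t=1/2$ the trees $A_2$ and $B_2$ have equal weight, and $f(p)=3p^2-2p^3$.
With $y=\sqrt{2p}$ we have $(2p)^{3/2}-2f(p)=y^3(1-y)^2(2+y)/2\ge0$. So
$r=3/2$ works.
\end{example}

\subsection{The size of the building blocks}

For the lower bound we count pairs of leaves. \citet[Lemma 5.8]{BP} give a
similar bound, with a larger constant, for general monotone connectives.

\begin{proof}[Proof of Theorem \ref{thm:main}(C)]
Let $C$ converge quadratically, let its trees have at most $d$ leaves, and put
$f=f_C$. Then $f(t)\ge t$. Otherwise some rational $p\in(t,1)$ would have
$f(p)<p$, and hence $p_L\le p$ for all $L$.

Suppose that a tree of probability $\lambda>0$ can be made to fire by a single
leaf. Then $f(p)\ge\lambda p$ for all $p$, so $p_L\ge\lambda^Lp$. For a fixed
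input with $0<p\le t-1/n$ and $L=O(\log k)$, this exceeds $2^{-k}$ when $k$ is
large, a contradiction.

So in each tree $T$ of $C$, every path from the root to a leaf meets an AND.
That is, $T$ is an OR of one or more subtrees $P_i\wedge Q_i$. Color the leaves
of all the $P_i$ red and those of all the $Q_i$ blue. The tree fires only if
some red leaf and some blue leaf fire. With $u$ red and $v$ blue leaves,
\begin{equation}\label{eq:color}
f_T(p)\le\bigl(1-(1-p)^u\bigr)\bigl(1-(1-p)^v\bigr)\le uv\,p^2\le d^2p^2/4.
\end{equation}
Hence $t\le f(t)\le d^2t^2/4$, that is, $d\ge2/\sqrt t$. The complement gives
$d\ge2/\sqrt{1-t}$.

For the upper bound, the middle case uses four leaves, so by symmetry let
$t=1-s\ge\phi-1$. The index $j$ of Lemma \ref{lem:shape} satisfies
$(1-t^j)^2=1-f_{B_j}(t)\le s$. By Bernoulli's inequality,
$1+js/t\le t^{-j}\le1/(1-\sqrt s)$. This gives $j\le1/\sqrt s+1$, so
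$2j+2\le2/\sqrt s+4$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}[Exact ranges]\label{rem:exact}
For $d\ge4$, let $W_d$ be the AND of two ORs on $\lfloor d/2\rfloor$ and
$\lceil d/2\rceil$ leaves. The first bound in \eqref{eq:color} increases with
$u$ and $v$, and for $u+v=d$ convexity shows that it is largest at the balanced
split. Quadratic convergence with at most $d$ leaves therefore requires
\begin{equation}\label{eq:range}
f_{\bar W_d}(t)\le t\le f_{W_d}(t).
\end{equation}
For $d=2i$ this condition is also sufficient. Indeed, $f_{B_j}(t)$ strictly
decreases in $j$, so under \eqref{eq:range} the distribution of Lemma
\ref{lem:shape} gives no weight to any $B_j$ with $j>i$, and likewise for $A_j$.
Thus for every even number of leaves the constructions of PPV reach all the
thresholds that can be reached. This addresses the fourth question in their
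discussion. For $d=4$ the range is $[2-\phi,\phi-1]$.

For $d=5$ we have $f_{\bar W_5}(p)=p^2+p^3-p^5$, and the range is
$[1-\theta,\theta]$, where $\theta^3+\theta^2=1$ and $\theta\approx0.755$. Every
$t$ in it is fixed by a mixture $f$ of $f_{W_5}$ and $f_{\bar W_5}$, the
five-leaf construction of PPV. Here $f'(0)=f'(1)=0$ and $f(p)-p=-p+\dots-p^5$.
The three roots other than $0$ and $1$ have product $1$, so they do not all lie
in $(0,1)$. An odd number of them do. Hence $f$ is S-shaped about $t$, and the
proof of (B) applies.
\end{remark}

\section{Finite iterative constructions}\label{sec:finite}

We keep two ideas from earlier work. The levels shrink as the margin grows
\citep{HMP,PPV}, and each level is asked to make only half of its expected
progress \citep{PPV}. We use the inequality of \citet{Hoeffding}: the average of
$m$ independent bits exceeds its mean by $x>0$ or more with probability at most
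$e^{-2mx^2}$.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
For both constructions there is a $c\in(0,1]$ with
\begin{equation}\label{eq:drift}
f(p)\le p\bigl(1-c(t-p)\bigr)\qquad\text{for } 0\le p\le t.
\end{equation}
For (A) this is \eqref{eq:linear}. For (B), take $c=\min\{r-1,1\}$; then
\eqref{eq:power} gives $f(p)/p\le(p/t)^{c}\le1-c(1-p/t)\le1-c(t-p)$. Decrease
$c$ so that it serves the complement as well. Put
\[
a=\frac{cs}{4},\qquad
\delta_\ell=\min\Bigl\{\eps(1+a)^\ell,\frac s2\Bigr\},\qquad
m_\ell=\left\lceil\frac{\ln(4\ell^2/\gamma)}{a^2\delta_{\ell-1}^2}\right\rceil,
\]
and $L=\lceil\log_{1+a}(1/\eps)\rceil+\lceil\ln(2/\gamma)/(2a)\rceil$. These
parameters are the same for the complement, so assume $p\le t-\eps$.

Let $X_\ell$ be the fraction of level $\ell$ that fires. Given the earlier
levels, $X_{\ell+1}$ is an average of $m_{\ell+1}$ independent bits of mean
$f(X_\ell)$. Let $G_\ell$ be the event that $X_i\le t-\delta_i$ for all
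$i\le\ell$, so $G_0$ always holds. On $G_\ell$, monotonicity and
\eqref{eq:drift} give
\[
f(X_\ell)\le f(t-\delta_\ell)\le t-(1+2a)\delta_\ell
\le t-\delta_{\ell+1}-a\delta_\ell.
\]
By Hoeffding's inequality, $G_L$ fails with probability at most
$\sum_{\ell\ge1}\gamma/(4\ell^2)<\gamma/2$. Using \eqref{eq:drift} again,
\[
\E[X_{\ell+1}\mathbf 1_{G_{\ell+1}}]\le\E[f(X_\ell)\mathbf 1_{G_\ell}]
\le(1-c\delta_\ell)\,\E[X_\ell\mathbf 1_{G_\ell}].
\]
The factor is at most $1$, and it equals $1-2a$ once
$\ell\ge\log_{1+a}(1/\eps)$. So $\E[X_L\mathbf 1_{G_L}]\le\gamma/2$, and a given
item on level $L$ errs with probability $\E X_L\le\gamma$.

Finally, $\delta_\ell^{-2}\le\eps^{-2}(1+a)^{-2\ell}+4/s^2$. Summing over
$\ell$ bounds the total size by
$O(\eps^{-2}\ln(1/\gamma)+L\ln(L/\gamma))=O(m_1+\ln^2(1/\gamma))$.
\end{proof}

\begin{remark}\label{rem:term}
For fixed $\eps$ and $\gamma\to0$, total size $O(\ln(1/\gamma))$ is impossible.
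Fix an input with $0<p\le t-\eps$. Suppose that the trees have at most $d$
leaves and that levels $1,\dots,L$ hold at most $S$ items in all, where
$S\ge1/p$. Fewer than $\sqrt S$ of these levels have width above $\sqrt S$.
Require the first item of each level to fire until a level of width at most
$\sqrt S$ is reached, if there is one, and require all of that level to fire.
This involves at most $2\sqrt S$ items. Given the earlier requirements, each of
them fires with probability at least $S^{-d}$. Once a whole level fires, so do
all later ones. The first item on level $L$ is therefore wrong with probability
at least $S^{-2d\sqrt S}$, which forces $\ln(1/\gamma)\le2d\sqrt S\ln S$.
\end{remark}

\section{Discussion}\label{sec:discuss}

Quadratic convergence follows from the shape of the polynomial alone, and for
the trees of PPV that shape follows from a count of roots. We close with three
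questions.

\begin{enumerate}
\item The exponent in Lemma \ref{lem:power} is the minimum of an explicit
function, and it is at most $f'(t)$. Equality holds in Example \ref{ex:half}.
Does it hold for all the mixtures of Lemma \ref{lem:shape}?

\item For fixed $\eps$, Theorem \ref{thm:finite} and Remark \ref{rem:term}
determine the size of a finite construction up to a factor
$O((\ln\ln(1/\gamma))^2)$. What is the exact order?

\item PPV also study wild and exponential constructions, which have no levels
and are not treated here. Do \eqref{eq:power} and \eqref{eq:linear} shorten
their analysis too?
\end{enumerate}

\end{document}
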